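\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\nF}[1]{\|#1\|_{F,2}}
\newcommand{\nL}[1]{\|#1\|_{F,1}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\vol}{\operatorname{vol}}

\title{Sharp Probability Estimates for Non-negative Tri-factorizations\\ and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we determine how likely a random non-negative $M\times N$ matrix is to admit a regularized, nearly orthogonal non-negative tri-factorization of inner dimension $p$ and cost less than $\delta$. Chow, Ito and Zou gave a lower bound for this probability. We show that, for bounded aspect ratio, the probability lies between $(c\delta/\mu)^{\mu/2}$ and $(C\delta/\mu)^{\mu/2}$, where $\mu=(M-1)(N-1)-(p-1)^2$, uniformly in the dimensions and in small $\delta$. The exponent of $\delta$ is exact, and is less than half of the earlier one. For fixed $\delta$ and $p\ge\log^2(MN)$ we also compute the logarithm of the probability up to an additive error $O(p(M+N))$. As an application, we show that the probability does not level off at the scale $p\sim\sqrt{N/\log N}$ singled out by the earlier bound.
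\end{abstract}

\noindent{\footnotesize{\bf Mathematics Subject Classification (MSC2020)}: 15A23, 60B20, 60D05, 65F55.}

\noindent{\footnotesize{\bf Keywords}: Non-negative matrix factorization, Co-clustering, Small ball probability, Metric entropy}

\section{Introduction to Non-negative Tri-factorizations of Random Data}

Non-negative matrix factorization (NMF) represents data as a sum of a few non-negative components. It became a standard tool of data analysis after \cite{PT,LS}; see \cite{Gillis} for an account of the subject. The orthogonal tri-factorization of \cite{Ding} clusters the rows and the columns of a matrix simultaneously. Chow, Ito and Zou \cite{CIZ} replaced the orthogonality constraints by $l_1$ penalties, added sparsity terms, and applied the resulting model to imaging and inverse problems.

Let $Y\in[0,1]^{M\times N}$, where we may take $M\ge N$ by transposition. The model of \cite{CIZ} minimizes
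\begin{equation}\label{functional}
\mathcal J_p^{\alpha,\nu,\gamma}(U,\Sigma,V)=\nF{Y-U\Sigma V^T}^2+\Pen(U,\Sigma,V)
\end{equation}
over non-negative $U\in\R^{M\times p}$, $\Sigma\in\R^{p\times p}$ and $V\in\R^{N\times p}$, where
\[
\Pen(U,\Sigma,V)=\gamma\nL{\Sigma}+\nu\nL U+\nu\nL V+\alpha\Delta(U)+\alpha\Delta(V),\qquad
\Delta(U)=\nL{U^TU-I}.
\]
Here $\nF{\cdot}$ is the Frobenius norm and $\nL{\cdot}$ is the entrywise $l_1$ norm. The Gram matrices are the $p\times p$ ones, as in the proofs and in Algorithm 2 of \cite{CIZ}. We write $J_p(Y)$ for the infimum of \eqref{functional}, and for a random $Y$ we put
\[
\PP_p(\delta)=\mathbb P\big(J_p(Y)<\delta\big).
\]

The main estimate of \cite[Theorems 2.5 and 2.6]{CIZ} concerns independent rows or columns whose density is bounded above and below. For $K>1$, $\varepsilon=\delta/(KMN+N^2)$, $\gamma+2\nu\le(K-1)\varepsilon$ and small $\delta$, it reads
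\begin{equation}\label{old}
\PP_p(\delta)\ge N\sum_{l=1}^p\big(l^M-(l-1)^M\big)\,l!\,(C_3\varepsilon)^{l(l-1)/2+(M+1)(N-1)} .
\end{equation}
When $M=N$, the sum essentially stops growing at $p\sim\sqrt{N/\log N}$, and this value was proposed there as an optimal choice of $p$. No upper bound for $\PP_p(\delta)$ was given, and we know of no later estimate specific to this probability.

Upper bounds can be obtained by ignoring everything about $U\Sigma V^T$ except its rank. The probability that several singular values are small was estimated from both sides for Gaussian matrices in \cite{Szarek}, and from above for general independent entries in \cite{Nguyen,DSW}; bounds for tubes around algebraic varieties were given in \cite{Lotz}. Any argument based on the rank alone is limited to the power $\delta^{(M-p)(N-p)/2}$, which comes from the codimension of the matrices of rank $p$. Entropy estimates for non-negative matrices with exactly orthonormal columns appear in \cite{CLM}. They do not account for the freedom left by a penalty, which turns out to matter here.

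We shall close the gap between these lower and upper bounds. With
\begin{equation}\label{mu}
\mu=(M-1)(N-1)-(p-1)^2=MN-p^2-(M-p)-(N-p),
\end{equation}
Theorem \ref{thmA} gives, whenever $M/N$ is bounded and $\mu>0$,
\begin{equation}\label{introA}
(c\delta/\mu)^{\mu/2}\le\PP_p(\delta)\le(C\delta/\mu)^{\mu/2},
\end{equation}
with constants independent of $M$, $N$, $p$ and $\delta$. The exponent $\mu/2$ is less than half of the smallest exponent in \eqref{old}, and it exceeds the exponent given by the rank by $(p-1)(M+N-2p)/2$.

We then look inside the factor $C^{\mu}$ left open by \eqref{introA}. For $M=N$, fixed $\delta$ and $\log^2N\le p\le N$, Theorem \ref{thmB} yields
\begin{equation}\label{introB}
\log\PP_p(\delta)=\frac{N^2}{2}\log\frac{2\pi e\delta}{N^2}+2Np\log\frac Np+p^2\log p-2Np\log\log\frac{eN}{p}+O(Np).
\end{equation}
By comparison, the logarithm of the right side of \eqref{old} is $-(2+o(1))N^2\log N$ when $C_3$ is held fixed. Theorem \ref{thmB} covers all $M$ up to a fixed power of $N$. Both theorems allow the full range of $\gamma$ and $\nu$ in \eqref{old}. They assume $\alpha>0$, so factorizations with no orthogonality penalty are not treated.

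Several of our tools are borrowed. Keeping the largest entry in each row of a nearly orthogonal non-negative matrix is the rounding used in \cite{JMWC}. Nets built by random rounding were used for small ball estimates in \cite{Livshyts}. The passage from covering numbers to a Gaussian integral through the inequality of \cite{Vitale} follows \cite{Mourtada}, where the logarithm of such an integral is characterized up to a constant factor. Our second lower bound uses rows with a single non-zero entry, as in separable NMF \cite{DS,AGKM}. The main new steps are the counts in Lemmas \ref{subspaces} and \ref{cover} and the matching construction in Lemma \ref{lowerB}. We use none of the estimates of \cite{CIZ}.

The rest of the paper has three parts. Section \ref{sec2} states the assumptions and proves the two-sided estimate. The second-order analysis is carried out in section \ref{sec3}, and its consequences for the choice of $p$ are drawn in section \ref{sec4}.

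\section{A two-sided estimate for the regularized tri-factorization}\label{sec2}

In this section we fix the setting and prove \eqref{introA}. Throughout, $M\ge N\ge2$, $1\le p\le N$ and $n=MN$. The parameters satisfy $\alpha>0$, $\gamma,\nu\ge0$ and, for some $K>1$,
\begin{equation}\label{par}
0<\delta\le\min(1,\alpha/2),\qquad \gamma+2\nu\le(1-1/K)\,\delta/n .
\end{equation}
The second condition follows from the one imposed in \eqref{old}. The random matrix $Y$ has a density $f_Y$ on $[0,1]^{M\times N}$ such that
\begin{equation}\label{dens}
\Lambda^{-M}\le f_Y\le\Lambda^M .
\end{equation}
Independent rows or columns with densities between $\Lambda^{-1}$ and $\Lambda$ satisfy \eqref{dens}, but independence is not required. The letters $c,C$ denote positive constants which may change from line to line. In this section they depend only on $\alpha$, $K$ and $\Lambda$.

If $p<M$, then
\begin{equation}\label{mulow}
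\mu\ge(N-1)(M-p)\ge N(M-p)/2,\qquad\text{and hence}\qquad M\le3\mu .
\end{equation}
A factor $\Lambda^{\pm M}$ can therefore be absorbed in each of our estimates, and \emph{in the proofs we take $Y$ uniformly distributed}.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Three known facts will be used.
\begin{enumerate}
\item[(F1)] If $Y$ is uniform on a unit cube and $\Pi$ is an orthogonal projection of rank $m\ge1$, the density of $\Pi Y$ is at most $C^m$ \cite[Theorem 1.1]{RV}. Hence $\mathbb P(\nF{\Pi Y}\le r)\le(Cr^2/m)^{m/2}$.
\item[(F2)] If $G$ has at most $M$ rows and at most $M$ columns, and its entries are independent, centered, and either standard Gaussian or bounded by $1$, then $\E\|G\|\le C\sqrt M$ \cite[Theorem 4.4.5]{Vershynin}.
\item[(F3)] For a standard Gaussian vector $G$ and a bounded set $\mathcal T$ in a Euclidean space \cite{Vitale},
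\[
\E\exp\sup_{T\in\mathcal T}\big(\langle G,T\rangle-|T|^2/2\big)\le\exp\E\sup_{T\in\mathcal T}\langle G,T\rangle .
\]
\end{enumerate}

\subsection{Nearly orthogonal non-negative matrices}

We start with three deterministic lemmas. In row $i$ of a non-negative matrix, select one largest entry $w_i$ and call it the \emph{leading} entry. Let $t_i$ be the sum of the other entries of the row, and let $s_i=w_i+t_i$.

\begin{Lemma}\label{rows}
Let $U\ge0$ have $p$ columns and $\Delta(U)\le1/2$. Then its squared singular values lie in $[1/2,3/2]$, and
\[
\sum_it_i^2\le\sum_is_it_i\le\Delta(U),\qquad\sum_is_i^2\le2p .
\]
In each column, the squares of the leading entries have a sum in $[1/2,3/2]$.
\end{Lemma}

\begin{proof}
We have $\|U^TU-I\|\le\Delta(U)$ and $\sum_is_i^2=\nL{U^TU}\le p+\Delta(U)$. Split $\Delta(U)=\Delta_{\rm diag}+\Delta_{\rm off}$ into its diagonal and off-diagonal parts. Since
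\[
\sum_{a\ne b}U_{ia}U_{ib}=s_i^2-\sum_aU_{ia}^2\ge s_i^2-w_is_i=s_it_i,
\]
we get $\sum_is_it_i\le\Delta_{\rm off}$. The squared leading entries of a column thus sum to at least $1-\Delta_{\rm diag}-\sum_it_i^2\ge1/2$, and to at most $1+\Delta_{\rm diag}$.
\end{proof}

An \emph{$h$-rounding} of an array replaces each entry $y$ by $h\lfloor y/h\rfloor$ or $h\lceil y/h\rceil$. In a \emph{random} $h$-rounding these choices are independent, with probabilities that make each error centered.

\begin{Lemma}\label{count}
For every $x>0$, the vectors $y\in\R^k$ with $\sum_i|y_i|\le Sh$ have at most $(4+4x)^ke^{S/x}$ different $h$-roundings in total.
\end{Lemma}

\begin{proof}
A rounding is determined by the signs, the directions of rounding, and the integers $g_i=\lfloor|y_i|/h\rfloor$, whose sum is at most $S$. With $u=x/(1+x)$, the number of such integer vectors is at most
$\sum_{g\ge0}u^{g_1+\dots+g_k-S}=(1+x)^k(1+1/x)^S$.
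\end{proof}

The next lemma describes the column space of $U$ by means of at most $2(M-p)$ rows. This keeps the final estimate sharp when $p$ is close to $M$.

\begin{Lemma}\label{basis}
Let $U\in\R^{M\times p}$ be non-negative, with $\Delta(U)\le1/2$, and put $k=M-p$. There is a matrix $\hat U$ with the same column space and with singular values in $[1/12,7]$ such that, for some $0\le q\le k$ and after moving $k+q$ rows to the bottom,
\[
\hat U=\begin{pmatrix}I_{p-q}&0\\0&W\end{pmatrix}+\begin{pmatrix}0\\E\end{pmatrix},\qquad
E\in\R^{(k+q)\times p},\qquad\nL E\le7\sqrt{2k\Delta(U)} .
\]
The matrix $W$ vanishes outside one marked position in each row, and its entries lie in $[0,2]$. Each of its $q$ columns has a marked entry which is a power of $2$ in $[1/(3\sqrt M),1]$.
\end{Lemma}

\begin{proof}
Every column contains a leading entry by Lemma \ref{rows}. Suppose that $q$ columns contain more than one. These columns contain $k+q$ leading entries, so $q\le k$. Move them and the corresponding rows to the end. Keep the order of the other rows, and order the other columns so that
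\[
U=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{pmatrix}
\]
has leading entries on the diagonal of $U_{11}$. Empty blocks are allowed.

In the first $p-q$ rows we have $w_i\ge1/\sqrt2>0.7$ and $t_i(w_i+t_i)\le1/2$, so $t_i\le0.45$ and $w_i-t_i\ge1/4$. Looking at a coordinate of $y$ of largest modulus gives $\|U_{11}y\|_\infty\ge\|y\|_\infty/4$. Thus the rows of $U_{11}^{-1}$ have $l_1$ norm at most $4$. With $L=U_{21}U_{11}^{-1}$ and $S=U_{22}-LU_{12}$,
\[
U=U_0\begin{pmatrix}U_{11}&U_{12}\\0&I\end{pmatrix},\qquad U_0=\begin{pmatrix}I&0\\L&S\end{pmatrix}.
\]
Let $W$ consist of the leading entries in $U_{22}$, and put $E=(L,\ S-W)$. The rows of $L$, $LU_{12}$ and $U_{22}-W$ that correspond to row $i$ of $U$ have $l_1$ norms at most $4t_i$, $2t_i$ and $t_i$. Lemma \ref{rows} and the Cauchy--Schwarz inequality give the bound for $\nL E$, as well as $\|L\|\le3$, $\|E\|\le5$ and $\|U_0\|\le7$.

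The matrix $U$ maps $(-U_{11}^{-1}U_{12}x,\,x)$ to $(0,Sx)$, so $|Sx|\ge|x|/\sqrt2$. Hence $|U_0(y,x)|=1$ implies $|y|\le1$ and $|x|\le4\sqrt2$, and the singular values of $U_0$ are at least $1/6$. Finally, the largest entry of each column of $W$ lies in $[(2M)^{-1/2},\sqrt{3/2}]$. Multiply each of the last $q$ columns of $U_0$ by the factor in $(1/2,1]$ that turns this entry into a power of $2$. The resulting matrix is $\hat U$.
\end{proof}

\subsection{The exact exponent}

We can now show that all matrices of small cost lie near a limited number of linear subspaces.

\begin{Lemma}\label{subspaces}
Let $k=M-p\ge1$ and $k'=N-p$. There is a family of at most
\[
(M/N)^{Ckp}\,e^{CkN}\,\delta^{-(k+k')/2}
\]
linear subspaces of $\R^{M\times N}$, each of dimension at most $p^2$, such that every $Y\in[0,1]^{M\times N}$ with $J_p(Y)<\delta$ is within Frobenius distance $C\sqrt\delta$ of one of them.
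\end{Lemma}

\begin{proof}
Take a triple of cost less than $\delta$ and put $X=U\Sigma V^T$. Then $\nF{Y-X}<\sqrt\delta$, $\nF X\le2\sqrt n$ and $\Delta(U)+\Delta(V)\le\delta/\alpha\le1/2$. Lemma \ref{basis}, applied to both factors, gives $X=\hat U\hat\Sigma\hat V^T$ with $\nF{\hat\Sigma}\le C\sqrt n$.

Let $h=\sqrt{\delta/(kn)}$. In $\hat U$, keep the $q$ distinguished powers of $2$, and apply a random $h$-rounding to $E$ and to the other $k$ marked entries of $W$. Call the result $U'$. The entries of $\hat U-U'$ are independent, centered, bounded by $2h$, and confined to at most $2k$ rows. Therefore
\[
\E\nF{(\hat U-U')\hat\Sigma\hat V^T}^2\le8kh^2\nF{\hat\Sigma\hat V^T}^2\le C\delta,\qquad\nF{\hat U-U'}^2\le8kph^2\le8 .
\]
Fix an outcome for which the first squared norm is at most $C\delta$. As $\nF{U'\hat\Sigma}\le C\sqrt n$ and $k'\le k$, we can round $\hat V$ in the same way, with the same $h$, to obtain $\nF{X-U'\hat\Sigma V'^T}\le C\sqrt\delta$. So $Y$ is within $C\sqrt\delta$ of the subspace $\{U'BV'^T:B\in\R^{p\times p}\}$.

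It remains to count the matrices $U'$ and $V'$. The number $q$, the set of moved rows, the marked positions and the distinguished powers of $2$ can be chosen in at most $M^{Ck}$ ways. The other marked entries have at most $(2/h+2)^k\le M^{Ck}\delta^{-k/2}$ roundings. The matrix $E$ has at most $2kp$ entries and $\nL E/h\le Ck\sqrt n$. By Lemma \ref{count} with $x=\sqrt{M/N}$, it has at most $(8\sqrt{M/N})^{2kp}e^{CkN}$ roundings. The same bounds hold for $V'$, with $\delta^{-k'/2}$ in place of $\delta^{-k/2}$. We multiply them and use $M\le(M/N)e^N$.
\end{proof}

Together with a direct construction, this gives our first main result.

\begin{Theorem}\label{thmA}
Assume \eqref{par} and \eqref{dens}, let $p<M$, and let $\mu$ be given by \eqref{mu}. Then
\begin{equation}\label{mainA}
\Big(\frac{c\delta}{\mu}\Big)^{\mu/2}\le\PP_p(\delta)\le\Big(\frac MN\Big)^{Cp(M-p)}\Big(\frac{C\delta}{\mu}\Big)^{\mu/2},
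\end{equation}
where $c,C$ depend only on $\alpha,K,\Lambda$. In particular, if $M\le AN$, then \eqref{introA} holds with $C$ depending also on $A$. In the remaining case $p=M=N$ we have $\PP_p(\delta)=1$.
\end{Theorem}

\begin{proof}
Keep the notation $k,k'$, and put $m=n-p^2=\mu+k+k'$. By \eqref{mulow}, $\mu\le m\le3\mu$ and $kp\le kN\le2\mu$. By (F1), $Y$ is within $C\sqrt\delta$ of a given subspace of dimension at most $p^2$ with probability at most $(C\delta/m)^{m/2}$. Summing over the family of Lemma \ref{subspaces} proves the upper bound. If $M\le AN$, its first factor is at most $A^{2C\mu}$.

For the lower bound, suppose that $Y_{11}\ge1/2$, and that $Y_{i1}\le1/4$ and $Y_{1j}\le1/4$ for all $i,j>p$. For $i\le p$ put $a(i)=i$ and $x_i=y_i=1$. For indices larger than $p$ put $a(i)=1$, $x_i=Y_{i1}/Y_{11}$ and $y_j=Y_{1j}/Y_{11}$. Define
\[
X_{ij}=x_i\,Y_{a(i)a(j)}\,y_j .
\]
This matrix depends only on the entries of $Y$ in the upper left $p\times p$ block, the first row and the first column, and it agrees with $Y$ there. Its other $\mu$ entries lie in $[0,1/2]$.

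The matrices with rows $x_ie_{a(i)}^T$ and $y_je_{a(j)}^T$ have non-zero columns with disjoint supports. Normalizing these columns gives a non-negative factorization $X=U\Sigma V^T$ with $\Delta(U)=\Delta(V)=0$. Moreover $\nL\Sigma\le p\nF X\le n$ and $\nL U,\nL V\le\sqrt{pM}\le n$, so $\Pen\le(1-1/K)\delta$. Hence $J_p(Y)<\delta$ as soon as each of the other $\mu$ entries satisfies $0\le Y_{ij}-X_{ij}\le\frac12\sqrt{\delta/(K\mu)}$. These intervals lie in $[0,1]$, and Fubini's theorem gives
\[
\PP_p(\delta)\ge\tfrac12\,4^{-k-k'}\Big(\frac{\delta}{4K\mu}\Big)^{\mu/2}\ge\Big(\frac{c\delta}\mu\Big)^{\mu/2}.
\]
If $p=M=N$, the triple $(I,Y,I)$ always has cost at most $(\gamma+2\nu)n<\delta$.
\end{proof}

\section{Second-order analysis of the probability}\label{sec3}

In this section we resolve the dependence on $p$ when $p$ is much smaller than $N$, where it is hidden by the constants in \eqref{mainA}. We assume that
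\begin{equation}\label{aspect}
2\le p\le N\le M\le N^A
\end{equation}
for some $A\ge1$, and constants may now also depend on $A$. We use the notation
\begin{gather*}
d=p(M+N),\qquad\tau=\sqrt{\delta/n},\qquad R=\frac{\sqrt n}{p},\qquad\ell=\log R,\qquad\omega=2+\frac{\log^2n}{p\sqrt\delta},\\
\ell_1=1+\frac{M\ell}{M+N},\qquad\ell_2=1+\frac{N\ell}{M+N},\qquad\rho_0=\frac{R}{\sqrt{\ell_1\ell_2}},\qquad
H=\Big(\frac p{\sqrt\delta}\Big)^{p^2}\rho_0^{\,d}.
\end{gather*}
Since $\omega\ge2$, a factor $C^d$ can be absorbed in $\omega^{Cd}$. We also note that
\begin{equation}\label{elem}
1\le\frac R{1+\ell}\le\rho_0\le R,\qquad2p^2\ell=p^2\log\frac Mp+p^2\log\frac Np\le d .
\end{equation}

Our aim is to show that $\PP_p(\delta)$ is approximately $(2\pi e\tau^2)^{n/2}H$. Both proofs are guided by the following picture. Small rows of $U$ and $V$ can vary in all $p$ coordinates at little cost. Large rows have less freedom, but many of them are needed for $\Sigma$ to be large while $U\Sigma V^T$ stays bounded. The best proportions of large rows in $U$ and $V$ are of order $1/\ell_1$ and $1/\ell_2$.

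\subsection{An upper bound by covering}

For an integer $j\ge1$, let $\mathcal S_j$ be the set of matrices $X=U\Sigma V^T$ with entries at most $2$ and with non-negative factors satisfying
\[
\Delta(U)+\Delta(V)\le\min(1/2,\ j\tau^2d/\alpha).
\]

\begin{Lemma}\label{cover}
The set $\mathcal S_j$ can be covered by at most $(j\omega)^{Cd}H$ nuclear norm balls of radius $C\tau p\sqrt M$.
\end{Lemma}

\begin{proof}
\emph{Step 1: the mesh.} Call a row of $U$ or $V$ \emph{heavy} if $s_i>\sqrt{p/M}/(1+\ell)$, and \emph{light} otherwise. There are at most $2^{M+N}$ choices for the sets of heavy rows, so we may fix them. Let $n_1$ and $n_2$ be their sizes, and put
\[
\theta_1=\max\Big(\frac{n_1}M,\frac1{\ell_1}\Big),\qquad\theta_2=\max\Big(\frac{n_2}N,\frac1{\ell_2}\Big),\qquad
\rho=R\sqrt{\theta_1\theta_2},\qquad h=\frac\tau{\sqrt p\,\rho}.
\]
Then $\rho_0\le\rho\le R$. Split $U=U_{\rm h}+U_{\rm l}$ and $V=V_{\rm h}+V_{\rm l}$ into heavy and light rows, so that
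\[
X=U_{\rm h}\Sigma V_{\rm h}^T+U_{\rm l}\Sigma V^T+U_{\rm h}\Sigma V_{\rm l}^T .
\]
The first term has rank at most $p$, and it is an $n_1\times n_2$ submatrix of $X$ padded with zeros. For the other two terms we use $\nF{U_{\rm l}},\nF{V_{\rm l}}\le\sqrt p/(1+\ell)$, the bound $\nF\Sigma\le2\nF X\le4\sqrt n$ from Lemma \ref{rows}, and $\|BB'\|_*\le\nF B\nF{B'}$. This gives
\begin{equation}\label{nuc}
\|\Sigma\|_*\le2\|X\|_*\le4\sqrt{pn_1n_2}+\frac{C\sqrt{pn}}{1+\ell}\le Cp^{3/2}\rho .
\end{equation}
By (F2) there are $h$-roundings $U',V'$ with $\|U-U'\|,\|V-V'\|\le Ch\sqrt M\le C$. Let $\Sigma'$ be any $\tau$-rounding of $\Sigma$, so that $\|\Sigma-\Sigma'\|_*\le p^{3/2}\tau$. From
\[
X-U'\Sigma'V'^T=(U-U')\Sigma V^T+U'\Sigma(V-V')^T+U'(\Sigma-\Sigma')V'^T
\]
and \eqref{nuc} we obtain $\|X-U'\Sigma'V'^T\|_*\le C\tau p\sqrt M$. It remains to count the rounded triples.

We have $\nL\Sigma/\tau\le4p^2R/\tau$ and $R/\tau=R^2p/\sqrt\delta$. By Lemma \ref{count} with $x=R/\tau$ and by \eqref{elem}, the number of matrices $\Sigma'$ is at most $e^{Cd}(p/\sqrt\delta)^{p^2}$.

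\emph{Step 2: a single row.} To a row of $U$ or $V$ with sums $s=s_i$ and $t=t_i$ assign the integer
\[
b=1+\Big\lfloor\frac{st}{p\tau^2}+\frac{Ns^2}p\Big\rfloor .
\]
Let $\eta=1/(4A)$. We claim that the number of $h$-roundings of rows with a given $b$ is at most
\begin{equation}\label{rowcount}
(b\omega)^{Cp}\rho^p\quad\text{for light rows},\qquad(b\omega)^{Cp}\rho^pR^{-\eta(p-2)}\quad\text{for heavy rows}.
\end{equation}
Let $z$ be the least number in $\{1,2,4,\dots\}$ such that $s\le z\tau\sqrt p$. Then
\[
t\le2b\tau\sqrt p/z,\qquad z\le2\sqrt{bM/\delta}.
\]
For $z=1$ this follows from $t\le s$, and for $z>1$ it follows from $s>z\tau\sqrt p/2$ and the definition of $b$. In particular, $z$ takes at most $2+\log_2\sqrt{bM/\delta}\le Cbp\omega$ values.

Fix $z$ and note that $\tau\sqrt p=p\rho h$. The leading entry has $p$ possible positions and at most $3zp\rho$ rounded values. By Lemma \ref{count} with $x=b\rho/z$, the other entries have at most $(4+4b\rho/z)^{p-1}e^{2p}$ roundings. The product of these numbers is at most
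\begin{equation}\label{twoterms}
(Cb)^p\big(z\rho+z^{2-p}\rho^p\big).
\end{equation}
Since $R\le M\le N^A$, we have $\sqrt N\ge R^{2\eta}$. Therefore $\sqrt M=pR/\sqrt N\le Cp\rho$. As $\delta^{-1/2}\le p\omega$ and $\rho\ge cR^\eta$, the first term in \eqref{twoterms} satisfies
\[
z\rho\le Cbp^2\omega\rho^2\le(b\omega)^{Cp}\rho^pR^{-\eta(p-2)} .
\]
In the second term we always have $z^{2-p}\le1$, and for a heavy row
\[
z\ge\frac s{\tau\sqrt p}>\frac{\sqrt{N/\delta}}{1+\ell}\ge cR^\eta .
\]
Summing over $z$ proves \eqref{rowcount}.

\emph{Step 3: all rows.} By Lemma \ref{rows} and the definition of $\mathcal S_j$, the $M+N$ integers $b$ have a sum at most $Cj(M+N)$. Both the number of such sequences and the product of the terms of any one of them are at most $(Cj)^{M+N}$. The number of pairs $(U',V')$ is therefore at most
\begin{equation}\label{pairs}
(j\omega)^{Cd}R^d(\theta_1\theta_2)^{d/2}e^{-\eta(p-2)\ell(n_1+n_2)} .
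\end{equation}
If $p=2$, then $\ell_1\ell_2\le C\omega$, so \eqref{pairs} is at most $(j\omega)^{Cd}\rho_0^d$. If $p\ge3$, then $p-2\ge p/3$, and the same bound follows from
\[
\theta_i^{d/2}e^{-\eta p\ell n_i/3}\le C^d\ell_i^{-d/2},\qquad i=1,2 .
\]
This inequality is clear when $\theta_i=1/\ell_i$. Otherwise put $y=\theta_i\ell_i\ge1$. Then $p\ell n_i=\theta_id(\ell_i-1)\ge d(y-1)$, and $\sqrt y\,e^{-\eta(y-1)/3}$ is bounded. Multiplying by the number of matrices $\Sigma'$ completes the proof.
\end{proof}

The part of $\delta$ spent on the orthogonality penalty is no longer available for the residual. This is what makes the sets $\mathcal S_j$ with large $j$ negligible in the next estimate.

\begin{Lemma}\label{upperB}
We have $\PP_p(\delta)\le\omega^{Cd}(2\pi e\tau^2)^{n/2}H$.
\end{Lemma}

\begin{proof}
Let $\mathcal B$ be a nuclear norm ball of radius $r=C\tau p\sqrt M$, and let $G$ be a standard Gaussian $M\times N$ matrix. A change of variables, followed by (F3) and (F2), gives
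\begin{align}
\int_{\R^{M\times N}}\sup_{X\in\mathcal B}e^{-\nF{Y-X}^2/(2\tau^2)}\,dY
&=(2\pi\tau^2)^{n/2}\,\E\exp\sup_{\|T\|_*\le r/\tau}\big(\langle G,T\rangle-\nF T^2/2\big)\notag\\
&\le(2\pi\tau^2)^{n/2}e^{r\E\|G\|/\tau}\le(2\pi\tau^2)^{n/2}e^{Cd}.\label{wills}
\end{align}
Suppose that $J_p(Y)<\delta$. Take a triple of cost less than $\delta$, and choose $j\ge1$ with
\[
(j-1)\tau^2d\le\alpha\big(\Delta(U)+\Delta(V)\big)<j\tau^2d .
\]
By \eqref{par}, $X=U\Sigma V^T$ belongs to $\mathcal S_j$. Also $\nF{Y-X}^2<\tau^2(n-(j-1)d)$. The indicator of the event $J_p(Y)<\delta$ is thus at most
\[
\sum_{j\ge1}e^{n/2-(j-1)d/2}\sup_{X\in\mathcal S_j}e^{-\nF{Y-X}^2/(2\tau^2)} .
\]
We integrate this bound using Lemma \ref{cover} and \eqref{wills}. The claim follows because
$\sum_j(j^Ce^{-(j-1)/2})^d\le(\sum_jj^Ce^{-(j-1)/2})^d$, and the last series converges.
\end{proof}

\subsection{A matching lower bound}

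The lower bound comes from disjoint translates of one set of residuals. We must make sure that these translates stay inside the unit cube.

\begin{Lemma}\label{packing}
Let $\mathcal X$ be a compact set of $M\times N$ matrices with entries in $[0,1/4]$, each of which has a non-negative tri-factorization of inner dimension $p$ with $\Pen\le\min(\tau^2d,2\delta/3)$. If $n>6d$, assume also that all their entries are at least $2\tau\sqrt{\log n}$. Then for every linear map $\Pi:\R^{M\times N}\to\R^D$ with $|\Pi X|\le\nF X$,
\[
\PP_p(\delta)\ge e^{-Cd}(2\pi e\tau^2)^{n/2}\,\tau^{-D}\vol(\Pi\mathcal X).
\]
\end{Lemma}

\begin{proof}
We first construct a set $\mathcal Z$ with three properties: its volume is at least $e^{-Cd}(2\pi e\tau^2)^{n/2}$; its diameter in the operator norm is at most $C\tau\sqrt M$; and every $Y\in\mathcal X+\mathcal Z$ lies in the unit cube and has $J_p(Y)<\delta$.

If $n\le6d$, take all matrices $\tau W/2$ with $W\in[0,1]^{M\times N}$ and $\|W-\frac12\mathbf 1\mathbf 1^T\|\le C\sqrt M$. By (F2), this set has volume at least $\frac12(\tau/2)^n$. Its elements have squared Frobenius norm at most $\delta/4$, so all three properties hold.

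If $n>6d$, then $n>144$, because $d\ge2\sqrt n$. Put $v=1-3d/n$, and take all matrices $Z=\tau\sqrt v\,G$ such that
\[
\big|\nF G^2-n\big|\le2d,\qquad\max_{i,j}|G_{ij}|\le2\sqrt{\log n},\qquad\|G\|\le C\sqrt M .
\]
A standard Gaussian matrix violates these conditions with probabilities at most $1/8$, $2/n$ and $1/4$, by Chebyshev's inequality, a union bound and (F2). Where they hold, its density is at most $(2\pi e)^{-n/2}e^d$. Hence $\vol\mathcal Z\ge\frac12e^{-d}(2\pi e\tau^2v)^{n/2}$, and $v^{n/2}\ge e^{-3d}$. Furthermore $\nF Z^2\le\tau^2v(n+2d)<\delta-\tau^2d$, and $|Z_{ij}|\le X_{ij}\le1/4$ for $X\in\mathcal X$. Again all three properties hold.

Suppose that $X+\mathcal Z$ meets $X'+\mathcal Z$, where $X,X'\in\mathcal X$. Then $X-X'$ has rank at most $2p$ and operator norm at most $C\tau\sqrt M$, so $\nF{X-X'}\le C_1\tau\sqrt d$ for a constant $C_1$. Take a maximal subset of $\mathcal X$ with mutual distances greater than $C_1\tau\sqrt d$. The corresponding translates of $\mathcal Z$ are disjoint, and the balls of radius $C_1\tau\sqrt d$ around the images of its points cover $\Pi\mathcal X$. In any dimension, a ball of radius $r$ has volume at most $\int e^{\pi(r^2-|x|^2)}dx=e^{\pi r^2}$. After scaling by $\tau$, this shows that the subset has at least $e^{-\pi C_1^2d}\tau^{-D}\vol(\Pi\mathcal X)$ points.
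\end{proof}

\begin{Lemma}\label{lowerB}
We have $\PP_p(\delta)\ge\omega^{-Cd}(2\pi e\tau^2)^{n/2}H$.
\end{Lemma}

\begin{proof}
If $N$ is bounded, then so is $M$. In that case $(2\pi e\tau^2)^{n/2}H\le C\delta^{(n-p^2)/2}\le C\delta^{\mu/2}$, and Theorem \ref{thmA} gives the claim. We therefore assume that $N$ is large; in particular, $N\ge16$ and $\log^2n\le N$.

\emph{Step 1: the family.} Put
\[
m_1=1+\Big\lfloor\frac{M-p}{2\ell_1}\Big\rfloor,\qquad m_a=1+\Big\lfloor\frac{M-p}{2p\ell_1}\Big\rfloor\quad(2\le a\le p),
\]
and define $m_a'$ in the same way from $N$ and $\ell_2$. Considering $M\ge2p$ and $M<2p$ separately for the first inequality, we find
\begin{equation}\label{sizes}
m_a\ge\frac M{4p\ell_1},\qquad\sum_am_a\le p+\frac{M-p}{\ell_1}\le M,
\end{equation}
and likewise for $m_a'$. Let $P$ be the matrix having $m_a$ rows equal to $m_a^{-1/2}e_a^T$ for each $a$, and define $Q$ in the same way from the $m'_a$. Then $P^TP=Q^TQ=I$. Set
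\[
\xi=\tfrac14\tau\sqrt{p\omega},\qquad\beta=\frac{c_0\tau}{\sqrt{p\omega}},\qquad c_0=\min\Big(\frac14,\frac1{12\alpha}\Big).
\]
Let $\mathcal X$ consist of all $M\times N$ matrices $X=U\Sigma V^T$ with
\[
U=\begin{pmatrix}P\\F\end{pmatrix},\qquad V=\begin{pmatrix}Q\\F'\end{pmatrix},\qquad
\Sigma_{ab}=\sqrt{m_am_b'}\,B_{ab},\qquad B\in[\tfrac18,\tfrac14]^{p\times p},
\]
where every row of $F$ and $F'$ ranges over the cube $\xi e_1^T+[0,\beta]^p$.

\emph{Step 2: the hypotheses of Lemma \ref{packing}.} We have $p\beta\le\xi$ and
\[
4M\xi^2=\frac{2p\delta+\sqrt\delta\log^2n}{4N}\le1 .
\]
Thus the row sums of $F$ and $F'$ are at most $M^{-1/2}$. Consequently $\xi\sqrt{m_1}\le\sum_aU_{ia}\sqrt{m_a}\le1$ for every $i$, and similarly for $V$. It follows that
\[
\tfrac18\xi^2\sqrt{m_1m_1'}\le X_{ij}\le\tfrac14 .
\]
If $n>6d$, then $N>6p$, so $m_1\ge M/(4\ell_1)$ and $m_1'\ge N/(4\ell_2)$. For large $N$ this gives
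\[
X_{ij}\ge\frac{c\,\tau\sqrt\delta\,p\omega}{1+\ell}\ge c\,\tau\log n\ge2\tau\sqrt{\log n}.
\]

The columns of $U$ and $V$ have norms in $[1,\sqrt2]$. Normalize them and move their norms into the middle factor, obtaining $X=\bar U\bar\Sigma\bar V^T$. By \eqref{sizes} and the Cauchy--Schwarz inequality,
\[
\nL{\bar\Sigma}\le\tfrac12p\sqrt n,\qquad\nL{\bar U},\ \nL{\bar V}\le2\sqrt{pM}\le\tfrac12p\sqrt n .
\]
Only the rows of $F$ and $F'$ contribute to the off-diagonal entries of the Gram matrices. Each of them contributes at most $(\xi+p\beta)^2-\xi^2\le3p\xi\beta=\frac34c_0p\tau^2$ in total. Since $2p\sqrt n\le d\le2n$, we obtain
\[
\Pen(\bar U,\bar\Sigma,\bar V)\le\tfrac12\tau^2p\sqrt n+\tfrac1{16}\tau^2d\le\tfrac5{16}\tau^2d\le\min(\tau^2d,2\delta/3).
\]

\emph{Step 3: the volume.} Divide $X$ into blocks according to the blocks of $U$ and $V$, and define
\[
\Pi X=(P^TX_{11}Q,\ X_{21}Q,\ P^TX_{12}).
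\]
This linear map has norm at most one, and on $\mathcal X$ it equals $(\Sigma,F\Sigma,\Sigma F'^T)$. Let $q$ be the total number of rows of $F$ and $F'$. If that number is $1$, we keep only the first component of $\Pi$ and set $q=0$. Then $D=p^2+pq$. The matrix $\Sigma$ ranges over a box of volume at least $8^{-p^2}$, and $|\det\Sigma|\ge(\rho_0/4)^p|\det B|$ by \eqref{sizes}. By Fubini's theorem,
\[
\vol(\Pi\mathcal X)=\beta^{pq}\int|\det\Sigma|^q\,d\Sigma\ge8^{-p^2}(\beta\rho_0/4)^{pq}\,\E|\det B|^q,
\]
where $B$ is uniform on its cube.

Expand $\det B$ in the centered entries of $B$. Distinct multilinear monomials in these entries are orthogonal, and $p!$ of them have degree $p$ and coefficient $\pm1$. Hence $\E(\det B)^2\ge p!\,(\operatorname{Var}B_{11})^p\ge(cp)^p$. Since $q=0$ or $q\ge2$, Jensen's inequality gives $\E|\det B|^q\ge(cp)^{pq/2}$. Using $\tau^{-1}\ge p/\sqrt\delta$, we arrive at
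\[
\tau^{-D}\vol(\Pi\mathcal X)\ge\omega^{-Cd}(p/\sqrt\delta)^{p^2}\rho_0^{\,pq}.
\]
Finally, \eqref{sizes} and \eqref{elem} give
\[
(d-pq)\log\rho_0\le\Big(3p^2+\frac{pM}{\ell_1}+\frac{pN}{\ell_2}\Big)\ell\le4d .
\]
Thus $\rho_0^{pq}\ge e^{-4d}\rho_0^d$, and Lemma \ref{packing} completes the proof.
\end{proof}

Taking logarithms in Lemmas \ref{upperB} and \ref{lowerB}, we obtain our second main result.

\begin{Theorem}\label{thmB}
Assume \eqref{par}, \eqref{dens} and \eqref{aspect}, and let $\ell=\log(\sqrt{MN}/p)$. Then
\begin{align*}
\log\PP_p(\delta)={}&\frac{MN}2\log\frac{2\pi e\delta}{MN}+p(M+N)\,\ell+p^2\log\frac p{\sqrt\delta}\\
&-\frac{p(M+N)}2\log\Big[\Big(1+\frac{M\ell}{M+N}\Big)\Big(1+\frac{N\ell}{M+N}\Big)\Big]+\mathcal E,
\end{align*}
where
\[
|\mathcal E|\le C\,p(M+N)\log\Big(2+\frac{\log^2(MN)}{p\sqrt\delta}\Big)
\]
and $C$ depends only on $\alpha,K,\Lambda,A$. In particular, $|\mathcal E|\le Cp(M+N)$ whenever $p\sqrt\delta\ge\log^2(MN)$.
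\end{Theorem}

For $M=N$, fixed $\delta$ and $p\ge\log^2N$, the quantity $\omega$ is bounded and $\log(1+\ell/2)=\log\log(eN/p)+O(1)$. The theorem then reduces to \eqref{introB}.

\section{Applications to the choice of $p$}\label{sec4}

In this section we return to the question for which \eqref{old} was derived. We first allow $p$ to be chosen freely, as in \cite[Theorem 2.5]{CIZ}.

\begin{Corollary}
Assume \eqref{par} and \eqref{dens}. If $M=N$, then $\mathbb P(\min_{p\ge1}J_p(Y)<\delta)=1$. If $N<M\le AN$ and $\mu_*=(N-1)(M-N)$, then
\[
(c\delta/\mu_*)^{\mu_*/2}\le\mathbb P\Big(\min_{p\ge1}J_p(Y)<\delta\Big)\le(C\delta/\mu_*)^{\mu_*/2}.
\]
\end{Corollary}

\begin{proof}
The first assertion and the lower bound follow from Theorem \ref{thmA} with $p=N$. For $p>N$ the matrix $V^TV$ is singular, so $\Delta(V)\ge1$ and $J_p(Y)\ge\alpha>\delta$. For $p\le N$ the exponents \eqref{mu} are distinct integers $\mu=\mu_*+j$ with $j\ge0$, and
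\[
(C\delta/\mu)^{\mu/2}\le(C\delta/\mu_*)^{\mu_*/2}\,\big(C/(j+1)\big)^{j/2}.
\]
Summing over $j$ gives the upper bound.
\end{proof}

Next we examine square matrices, both at the scale suggested by \eqref{old} and just below full dimension.

\begin{Corollary}
Assume \eqref{par} and \eqref{dens}, and let $M=N\to\infty$ with $\alpha,\delta,K,\Lambda$ fixed.
\begin{enumerate}
\item[(i)] For each fixed $\kappa>0$ and $p=\lceil\kappa\sqrt{N/\log N}\rceil$,
\[
\log\frac{\PP_{2p}(\delta)}{\PP_p(\delta)}=(\kappa+o(1))\,N^{3/2}\sqrt{\log N}.
\]
\item[(ii)] We have $\max_{p<N}\PP_p(\delta)=e^{-N\log N+O(N)}$, whereas $\PP_N(\delta)=1$.
\end{enumerate}
\end{Corollary}

\begin{proof}
For (i), subtract \eqref{introB} at $p$ from \eqref{introB} at $2p$. The difference is $2Np\log(N/p)+O(Np\log\log N)$, and $\log(N/p)\sim\frac12\log N$. For (ii), note that $\mu\ge2N-3$ for all $p<N$, with equality at $p=N-1$. For large $N$ the function $\mu\mapsto(C\delta/\mu)^{\mu/2}$ is decreasing in this range, so the claim follows from Theorem \ref{thmA}.
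\end{proof}

Thus the levelling off at $p\sim\sqrt{N/\log N}$ is a property of the sum in \eqref{old} and not of the probability itself. For large square matrices in this random model, only $p=N$ achieves a small cost with probability bounded away from zero. These conclusions concern data satisfying \eqref{dens}, and they do not conflict with the usefulness of small $p$ for the structured images studied in \cite{CIZ}.

\end{document}
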